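# Optimal Bootstrap Coupling and Confidence Bands for the Local Quantile Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely a bootstrap can reproduce the error process of the local constant quantile smoother, uniformly on an interior interval, when the bandwidth is of order $n^{-1/5}$. Härdle, Ritov and Song gave a coupling error of order $n^{-2/5}$. Suppose that the quantile curve and the conditional error distribution function are Hölder smooth of known order $s\ge2$, with standard conditions on the densities and the kernel. We construct a smoothed bootstrap whose coupling error is of order
$$n^{-2/5}(\log n/n)^{(s-2)/(2s+1)}+(\log n/n)^{3s/(4s+2)}.$$
For the expected error truncated at one, this is the minimax rate over all resampling schemes and all couplings, including the logarithms. For $s\ge4$ the minimax rate in probability is the second term alone, which equals $(\log n/n)^{2/3}$ at $s=4$. For every $s>2$ the resulting bands have polynomially small coverage error without undersmoothing. They extend to partial linear models with bounded regressors.

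**Keywords:** Bootstrap, Coupling, Quantile Regression, Confidence Bands, Minimax Rate, Partial Linear Model

**JEL classification:** C14; C15; C21

## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) describe the effect of a covariate on any chosen part of a conditional distribution. When a quantile curve is fitted by smoothing, questions about its shape concern all locations at once and call for a uniform confidence band. Härdle and Song (2010) derived such a band from a Gumbel limit. Limits of this kind are approached at a logarithmic rate (Hall, 1991), which makes the bootstrap attractive.

Härdle, Ritov and Song (2010), published as Song, Ritov and Härdle (2012), resample residuals around an oversmoothed pilot curve, following Härdle and Marron (1991). They generate the bootstrap sample and a hypothetical sample from the true model from the same uniform variables. Their Theorem 2.1 bounds the uniform distance between the two error processes by $O_p(n^{-2/5})$, assuming two derivatives and a condition on the derivatives of the pilot. This is a distance between curves, not an error in probability. The maximal deviation fluctuates on the finer scale $n^{-2/5}(\log n)^{-1/2}$, so a sharper bound is needed to control coverage.

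Much of the later work starts from a uniform Bahadur representation, such as those of Kong et al. (2010) and Guerre and Sabbah (2012). Chao et al. (2017) bootstrap its linear term under undersmoothing. Belloni et al. (2019) and Cattaneo et al. (2024) obtain strong approximations for series and partitioning estimators. The linear term can be coupled accurately: see Neumann and Polzehl (1998) for mean regression, and Cattaneo et al. (2026) for higher order bootstrap couplings of sums. A bound obtained by this route still contains the Bahadur remainder $\{\log n/(nh)\}^{3/4}$, which is of order $n^{-3/5}(\log n)^{3/4}$ for bandwidths $h\asymp n^{-1/5}$. Portnoy (2012) goes beyond the corresponding remainder for parametric regression quantiles.

This paper finds the optimal coupling rate for the smoother of Härdle, Ritov and Song. We keep their estimator and the order of its bandwidth, and change the distribution from which one resamples. Under Hölder smoothness $s$, our bound improves on $n^{-2/5}$ by a power of $n$ for every $s>2$, and on the Bahadur remainder for $s>11/3$. With four derivatives, which they use to choose their pilot bandwidth, we obtain $O_p\{(\log n/n)^{2/3}\}$. We prove matching lower bounds for arbitrary resampling schemes, in expectation for $s\ge2$ and in probability for $s\ge4$. We know of no earlier lower bound for this problem.

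Several ingredients have been used before. Hall et al. (1989) showed that higher order smoothing improves the bootstrap for a sample quantile, and Claeskens and Van Keilegom (2003) used a smoothed bootstrap for bands. We invert possibly non-monotone estimates by rearrangement, as in Dette and Volgushev (2008) and Chernozhukov et al. (2010). The passage from coupling to coverage through anti-concentration follows the strategy of Chernozhukov et al. (2014), although we prove the required inequality for the smoother itself. The reduction of a lower bound to a testing problem is standard (Tsybakov, 2009).

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X_i\in[0,1]$. Fix $p\in(0,1)$ and let $l(x)$ be the conditional $p$-quantile. Throughout, $J\subset(0,1)$ is a compact interval of positive length and $J^r$ is its closed $r$-neighbourhood.

Section 2 gives the bootstrap, its coupling rate, the confidence band and the lower bounds. Section 3 treats the partial linear model. All proofs are in Section 4.

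## 2 Bootstrap coupling and bands in the univariate case

Write $Y_i=l(X_i)+\varepsilon_i$, and let $F(t|x)$ be the conditional distribution function of $\varepsilon_i$. Fix $s\ge2$ and put $q=\lceil s\rceil-1$. The class $\mathcal H^s(M)$ consists of the functions whose partial derivatives up to order $q$ are bounded by $M$, those of order $q$ being Hölder continuous with exponent $s-q$ and constant $M$. For fixed positive $\lambda,\kappa,M$ we assume:

**(A1).** $X_i$ has an $M$-Lipschitz density with $\lambda\le f_X\le M$ on $[0,1]$, and $l\in\mathcal H^s(M)$.

**(A2).** $F(0|x)=p$. On $[-\kappa,\kappa]\times[0,1]$ we have $F\in\mathcal H^s(M)$ and $f(t|x):=\partial_tF(t|x)\ge\lambda$.

**(A3).** $K$ is a symmetric density supported on $[-1,1]$ with a Lipschitz derivative on $\mathbb R$. The bandwidth is nonrandom and $h\asymp n^{-1/5}$.

The quartic kernel satisfies (A3). Let $\mathcal P_s$ be the class of laws satisfying (A1) and (A2). Generic constants $c,C>0$ do not depend on $n$ or on the law in $\mathcal P_s$. Put $d_K=\int u^2K(u)\,du$ and $K_h=h^{-1}K(\cdot/h)$. The quantile smoother is
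$$l_h(x)=\inf\Big\{y:\sum_iw_i(x)\mathbf 1(Y_i\le y)\ge p\Big\},\qquad w_i(x)=\frac{K_h(x-X_i)}{\sum_jK_h(x-X_j)}.\tag{1}$$
Define
$$g=(\log n/n)^{1/(2s+1)},\qquad r_n=h^2g^{s-2}+g^{3s/2}.\tag{2}$$
The first term of $r_n$ dominates for $s<16/3$, and the second for $s\ge16/3$.

To construct the pilot, let $W_i(x)$ be the weights of local polynomial least squares regression of degree $q$, with kernel $K$ and bandwidth $g$. Set
$$\tilde H(y|x)=\sum_iW_i(x)\mathbf 1(Y_i\le y),\qquad \tilde l(x)=l_h(x)-g+\int_{-g}^g\mathbf 1[\tilde H\{l_h(x)+t|x\}<p]\,dt.$$
Let $L$ be a $C^\infty$ function supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,q$. Put $L_g=g^{-1}L(\cdot/g)$ and
$$\bar F(t|x)=\iint L_g(t-t')L_g(x-x')\tilde H\{\tilde l(x')+t'|x'\}\,dt'dx'.$$
The pilot estimates are
$$\hat l=L_g*\tilde l,\qquad \hat F(t|x)=p+\bar F(t|x)-\bar F(0|x).$$
Quantities that are undefined, for instance because a window is empty, may be given arbitrary values. Let $\|\cdot\|_j$ denote the largest essential supremum of the absolute partial derivatives of order at most $j$.

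**LEMMA 2.1** *Under (A1)–(A3), with probability at least $1-C/n$,*
$$\|\hat l-l\|_j+\|\hat F-F\|_j\le Cg^{s-j}\quad\text{for all integers }0\le j\le s,\tag{3}$$
*where the norms are taken over $J^g$ and $[-g,g]\times J^g$ respectively.*

Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$ and independent of the data. The bootstrap sample is
$$Y_i^*=\hat l(X_i)-g+\int_{-g}^g\mathbf 1\{\hat F(t|X_i)<U_i\}\,dt.\tag{4}$$
It is needed only for $X_i\in J^h$. The bootstrap errors are confined to $[-g,g]$, which is harmless because $h=o(g)$. As in Härdle et al. (2010), we compare it with the hypothetical sample
$$Y_i^\#=l(X_i)+F^{-1}(U_i|X_i).\tag{5}$$
Let $l_h^*$ and $l_h^\#$ be the smoother (1) applied to these samples, and write
$$e^*=l_h^*-\hat l,\qquad e^\#=l_h^\#-l,\qquad \Delta_n=\sup_{x\in J}|e^*(x)-e^\#(x)|.$$

**THEOREM 2.1** *Assume (A1)–(A3).*

*(i) For every $s\ge2$, the coupling (4)–(5) satisfies $\mathsf P(\Delta_n>Cr_n)\le C/n$. In particular, $\mathsf E\min(1,\Delta_n)\le Cr_n$.*

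*(ii) Let $s\ge4$. The $U_i$ in (5) can be replaced by variables $U_i'$, again i.i.d. uniform and independent of the data, such that*
$$\mathsf P\big\{\Delta_n>C(\log n/n)^{3s/(4s+2)}\big\}\le Cn^{-1/9}.$$

Both parts concern the same bootstrap. At $s=4$ their rates are $n^{-28/45}(\log n)^{2/9}$ and $(\log n/n)^{2/3}$.

The term $h^2g^{s-2}$ is the error in reproducing the bias. Part (ii) absorbs it into a small change of measure, at the price of a larger exceptional probability. The term $g^{3s/2}$ comes from the error in the slope of the pilot.

For the band, the procedure is as follows.

1) Compute $l_h$, $\hat l$, $\hat F$ and $\hat v(x)=\partial_t\hat F(0|x)\hat f_X(x)^{1/2}$, where $\hat f_X(x)=n^{-1}\sum_iK_h(x-X_i)$.

2) Generate (4) and compute $T^*=\sup_J\hat v\,|l_h^*-\hat l|$.

3) Let $d_\alpha^*$ be the $(1-\alpha)$-quantile of $T^*$ given the data.

4) Report the band $l_h(x)\pm d_\alpha^*/\hat v(x)$, $x\in J$.

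**COROLLARY 2.1** *Assume (A1)–(A3) with $s>2$, and put $\rho_n=(nh\log n)^{1/2}r_n$. Uniformly over $\mathcal P_s$ and $\alpha\in(0,1)$,*
$$\mathsf P\{|l_h(x)-l(x)|\le d_\alpha^*/\hat v(x)\text{ for all }x\in J\}=1-\alpha+O(\rho_n).$$

Up to logarithms, $\rho_n$ is $n^{-2/9}$ at $s=4$, and its exponent tends to $-7/20$ as $s\to\infty$. We do not claim that this coverage rate is optimal. The coupling rates are optimal, in the following sense.

A *resampling scheme* is any rule that assigns to the data the law of a random function $e^*$ on $J$. A *coupling* under $P$ is a joint conditional law of $(e^*,e^\#)$ given the data, in which $e^*$ has the assigned law and $e^\#$ has the $P$-law of $l_h-l$ given $X_1,\dots,X_n$. The coupling may depend on $P$, but the scheme may not.

Let $P_0$ be the model with uniform design, $l=0$, and $N\{-\Phi^{-1}(p),1\}$ errors independent of the design. It belongs to $\mathcal P_s$ when $\lambda$ is small and $M$ is large enough.

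**THEOREM 2.2** *Assume (A3) and $P_0\in\mathcal P_s$. There is $c>0$ such that, for all resampling schemes and couplings:*

*(i) if $s\ge2$, then $\liminf_n\sup_{P\in\mathcal P_s}r_n^{-1}\,\mathsf E_P\min(1,\Delta_n)\ge c$;*

*(ii) if $s\ge4$, then $\liminf_n\sup_{P\in\mathcal P_s}\mathsf P_P\{\Delta_n>c(\log n/n)^{3s/(4s+2)}\}\ge1/2$.*

Thus $n^{-2/5}$ cannot be improved in expectation over $\mathcal P_2$, and no degree of Hölder smoothness gives the rate $n^{-3/4}$ uniformly.

Part (ii) rests on a feature of quantiles. If $l$ is flat and the error process crosses zero at two nearby points, the smoother runs through largely the same observations at both crossings. Their fine structures then nearly agree. A slope too small to be detected from the data destroys this agreement, and a bootstrap cannot know which behaviour to imitate.

## 3 Bootstrap bands in partial linear models

Consider i.i.d. observations from
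$$Y=Z^\top\beta+l(X)+\varepsilon,\qquad |Z|\le M,$$
where $Z$ may have discrete components. Given an estimate $\hat\beta$ from the same sample, apply steps 1)–4) to the pairs $(X_i,Y_i-Z_i^\top\hat\beta)$.

**PROPOSITION 3.1** *Assume (A3), and that the law of $(X,Y-Z^\top\beta)$ lies in $\mathcal P_s$ with $s>2$. Suppose $\mathsf P(|\hat\beta-\beta|>b_n)\le\gamma_n$ for some $b_n\le g^s$. Then the band*
$$z^\top\hat\beta+l_h(x)\pm d_\alpha^*/\hat v(x)$$
*covers $z^\top\beta+l(x)$ simultaneously for $|z|\le M$ and $x\in J$ with probability*
$$1-\alpha+O\{\rho_n+(nh\log n)^{1/2}b_n+\gamma_n\}.$$

Taking $b_n=n^{-1/2}\log n$ shows that any $\sqrt n$-consistent $\hat\beta$ gives asymptotically exact coverage.

## 4 Appendix

Throughout, $n$ is large, probability spaces are completed, and
$$N=nh,\qquad\zeta=(\log n)/N,\qquad t_n=h^2\log n.$$
We will use the relations $hg^{s-1}\zeta=g^{3s}$ and $h^4+\zeta=o(g^{3s/2})$. We begin with three auxiliary lemmas.

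**LEMMA 4.1** *Let $U_i$ be i.i.d. uniform. Let $a_i,\pi_i,\pi_i'$ be nonrandom $n$-Lipschitz functions on a subset of $\mathbb R^4$ of diameter at most $C$, with $\pi_i,\pi_i'\in[0,1]$ and $|a_i|\le C/m$ for some $1\le m\le n$. With probability at least $1-n^{-3}$, at all points of this set,*
$$\Big|\sum_ia_i\{\mathbf 1(U_i\le\pi_i)-\mathbf 1(U_i\le\pi_i')-\pi_i+\pi_i'\}\Big|\le C\Big(\log n\sum_ia_i^2|\pi_i-\pi_i'|\Big)^{1/2}+\frac{C\log n}m.$$

**Proof.** Take an $n^{-6}$-net of polynomial cardinality. On the net, apply Bernstein's inequality and a union bound. The same argument shows that, at each net point, at most $C\log n$ of the $U_i$ lie within $n^{-5}$ of $\pi_i$ or $\pi_i'$. Moving by $n^{-6}$ from a net point can change only the indicators of these $U_i$, at a cost of $C(\log n)/m$. All other changes, on either side of the inequality, are $O(1/n)$. $\square$

Thresholds that are specified only where $a_i\ne0$ are understood to be extended as Lipschitz functions.

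Call the design *good* if every interval $I\subset[0,1]$ satisfies
$$\Big|n^{-1}\#\{i:X_i\in I\}-\int_If_X\Big|\le C\{(|I|\log n/n)^{1/2}+\log n/n\}.$$
By Lemma 4.1, applied to the probability transforms of the $X_i$, this has probability at least $1-n^{-3}$. For a good design, integration by parts gives
$$\frac1{nb}\sum_i\phi\Big(\frac{X_i-x}b\Big)=f_X(x)\int\phi+O(b),\qquad b\in\{h,g\},\tag{6}$$
for each fixed compactly supported Lipschitz $\phi$, uniformly on compact subsets of $(0,1)$. Also, $O(N)$ of the weights $w_i(x)$ are nonzero and each is $O(1/N)$. By (6), the moments $M_j(x)=\sum_iw_i(x)(X_i-x)^j$ satisfy
$$M_1=O(h^2),\qquad M_2=d_Kh^2+O(h^3),\qquad M_3=O(h^4).\tag{7}$$
From now on we condition on a good design unless stated otherwise.

Consider a curve $l^\circ$ and a sample in which each $Y_i^\circ$ is a function of $U_i$. Call this system *regular* if, for $x\in J$, $|X_i-x|\le h$ and $|t|\le2t_n$,
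$$Y_i^\circ\le l^\circ(x)+t\iff U_i\le\pi_i^\circ(x,t),$$
where $\pi_i^\circ$ is $C$-Lipschitz, $\partial_t\pi_i^\circ\ge\lambda/2$, and $m^\circ(x,t):=\sum_iw_i(x)\pi_i^\circ(x,t)$ satisfies $m^\circ(x,0)=p+O(h^2)$. Its error process $e^\circ$ is the smoother of the $Y_i^\circ$ minus $l^\circ$.

The system (5) is regular, with
$$\pi_i^\#(x,t)=F\{l(x)-l(X_i)+t|X_i\}.$$
Indeed, $F(0|\cdot)\equiv p$ gives $\pi_i^\#(x,0)=p-f(0|x)l'(x)(X_i-x)+O(h^2)$, and (7) applies.

**LEMMA 4.2** *For two regular systems driven by the same $U_i$, let $\omega=\sup|\pi_i-\pi_i^\circ|$ and $\bar\omega=\sup|m-m^\circ|$, with suprema over the above ranges. With probability at least $1-n^{-2}$, for all $x\in J$ we have $|e(x)|,|e^\circ(x)|\le t_n$ and*
$$|e(x)-e^\circ(x)|\le C\{\bar\omega+(\omega\zeta)^{1/2}+\zeta\},\tag{8}$$
$$|m\{x,e(x)\}-m^\circ\{x,e^\circ(x)\}|\le C\{(\omega\zeta)^{1/2}+\zeta\}.\tag{9}$$

**Proof.** Put $\nu(x,t)=\sum_iw_i(x)[\mathbf 1\{U_i\le\pi_i(x,t)\}-\pi_i(x,t)]$, and define $\nu^\circ$ likewise. By Lemma 4.1, with the stated probability, $|\nu|,|\nu^\circ|\le C\zeta^{1/2}$ and
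$$|\nu(x,t)-\nu^\circ(x,t')|\le C[\{(\omega+|t-t'|)\zeta\}^{1/2}+\zeta].$$
Since $h^2+\zeta^{1/2}=o(t_n)$, the function $m+\nu$ is below $p$ at $-t_n$ and above $p$ at $t_n$. Hence $|e|\le t_n$, and similarly $|e^\circ|\le t_n$.

The responses are independent and have no atoms in this range, so almost surely they have no ties there. Therefore $m+\nu=p+O(1/N)$ at $t=e(x)$, and likewise for the second system. Subtracting,
$$|m(x,e)-m^\circ(x,e^\circ)|\le C[\{(\omega+|e-e^\circ|)\zeta\}^{1/2}+\zeta].$$
The left side is at least $\lambda|e-e^\circ|/2-\bar\omega$. Solving for $|e-e^\circ|$ gives (8). As $\bar\omega\le\omega$, it follows that $|e-e^\circ|\le C(\omega+\zeta)$. Substituting this in the last display gives (9). $\square$

We next introduce a change of variables. Fix a smooth function $\chi$ on $[0,1]$ that vanishes near the endpoints and equals one near $p$. For small $|\eta|$, the map $S_\eta(u)=u+\eta\chi(u)$ is an increasing diffeomorphism of $[0,1]$. For $\pi$ close to $p$,
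$$S_\eta(u)\le\pi\iff u\le\pi-\eta.\tag{10}$$
The density of $S_\eta(U_i)$ is $1+O(\eta)$. Its Kullback–Leibler divergence from the uniform law, being bounded by the $\chi^2$ divergence, is $O(\eta^2)$.

**LEMMA 4.3** *Let $c\le v(x)\le C$ be nonrandom given the design, and let $T^\#=\sup_Jv|e^\#|$. For all $t\in\mathbb R$ and $\eta>0$,*
$$\mathsf P(t<T^\#\le t+\eta)\le C\eta(N\log n)^{1/2}+1/n.$$

**Proof.** We may assume $\eta\le(N\log n)^{-1/2}$. Divide $J$ into consecutive intervals $I_k$ of length between $2h$ and $4h$. Put $T_k^\pm=\sup_{I_k}(\pm ve^\#)$ and $T_k=\max(T_k^+,T_k^-)$. The pair $T_k^\pm$ depends on $O(N)$ of the $U_i$ and is independent of $(T_j)_{|j-k|\ge2}$.

Let $\eta'=M\eta/\inf v$, and replace these $O(N)$ variables by $S_{\eta'}(U_i)$. We have $\pi_i^\#(x,y)-\eta'\le\pi_i^\#(x,y-\eta'/M)$. By (10), on the event $\sup_J|e^\#|\le t_n$ the replacement raises $e^\#$ by at least $\eta'/M$ throughout $I_k$. It therefore raises $T_k^+$ by at least $\eta$. In the same way, $S_{-\eta'}$ raises $T_k^-$ by at least $\eta$.

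Under the transformed law, the log likelihood ratio to the uniform law is a sum of $O(N)$ independent terms of size $O(\eta)$, with total mean $O(N\eta^2)$. By Hoeffding's inequality it is at most $C\eta(N\log n)^{1/2}$, except with probability $n^{-2}$. Thus
$$\mathsf P(T_k^\pm>t)\le\exp\{C\eta(N\log n)^{1/2}\}\mathsf P(T_k^\pm>t+\eta)+2n^{-2},$$
and hence
$$\mathsf P(t<T_k^\pm\le t+\eta)\le C\eta(N\log n)^{1/2}\mathsf P(T_k>t+\eta)+2n^{-2}.$$

Let $B_k$ be the event that $T_j\le t+\eta$ whenever $|j-k|\ge2$. Using independence twice,
$$\begin{aligned}\mathsf P(t<T^\#\le t+\eta)&\le\sum_{k,\pm}\mathsf P(t<T_k^\pm\le t+\eta)\mathsf P(B_k)\\&\le C\eta(N\log n)^{1/2}\sum_k\mathsf P(\{T_k>t+\eta\}\cap B_k)+1/n.\end{aligned}$$
At most two of the events in the last sum can occur together, so that sum is at most 2. $\square$

**Proof of Lemma 2.1.** Given the design, the data have the law of (5). Lemma 4.2, applied on a slightly larger interval, gives $|l_h-l|\le t_n$ on $J^{2g}$, except with probability $n^{-2}$.

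By (6), the normalised local polynomial design matrices are uniformly positive definite. So the $W_i(x)$ are $n$-Lipschitz and bounded by $C/(ng)$. They vanish for $|X_i-x|>g$ and reproduce polynomials of degree $q$.

For $|y-l(x)|\le4g$, the function $x'\mapsto F\{y-l(x')|x'\}$ lies in $\mathcal H^s(C)$ on $|x'-x|\le g$. Hence the bias of $\tilde H(y|x)$ is $O(g^s)$. By Lemma 4.1 its random part is uniformly $O[\{\log n/(ng)\}^{1/2}]=O(g^s)$. Thus, except with probability $n^{-2}$,
$$\sup_{x\in J^{2g},\,|y-l(x)|\le4g}|\tilde H(y|x)-F\{y-l(x)|x\}|\le Cg^s.\tag{11}$$

Since $f\ge\lambda$, in this range $\tilde H(y|x)-p$ has the sign of $y-l(x)$ whenever $|y-l(x)|>Cg^s$. Together with $|l_h-l|\le g/2$, this gives $|\tilde l-l|\le Cg^s$. Consequently $|\tilde H\{\tilde l(x)+t|x\}-F(t|x)|\le Cg^s$ for $|t|\le2g$.

Now suppose $\phi\in\mathcal H^s(M)$ and $|\tilde\phi-\phi|\le Cg^s$. Derivatives of order $j\le s$ of $L_g*(\tilde\phi-\phi)$ are $O(g^{s-j})$, by differentiating the kernel. Those of $L_g*\phi-\phi$ are $O(g^{s-j})$ by Taylor's formula and the moment conditions, or by boundedness if $j=s$. The same holds in two variables with the product kernel. This proves (3) for $\hat l$ and $\bar F$. Finally,
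$$(\hat F-F)(t|x)=(\bar F-F)(t|x)-(\bar F-F)(0|x).\qquad\square$$

Let $\mathcal G$ be the event that the design is good, (3) holds and $\sup_J|l_h-l|\le t_n$. We have shown that $\mathsf P(\mathcal G)\ge1-C/n$.

**Proof of Theorem 2.1.** Condition on data in $\mathcal G$.

*(i)* By (3), $\partial_t\hat F\ge\lambda/2$ on $[-g,g]\times J^g$, and the second derivatives of $\hat l$ and $\hat F$ are bounded. Also $\hat F(0|\cdot)\equiv p$. Put
$$a_i=l(x)-l(X_i)+t,\qquad\hat a_i=\hat l(x)-\hat l(X_i)+t.$$
Both are $O(h)=o(g)$ in the relevant range. Hence (4), with centring $\hat l$, is a regular system with $\pi_i^*=\hat F(\hat a_i|X_i)$.

Let $D=\hat F-F$, so that $D(0|\cdot)\equiv0$. Taylor's formula at $(0,x)$, (3), and $g^{s-1}t_n=o(h^2g^{s-2})$ give
$$D(\hat a_i|X_i)=-\partial_tD(0|x)\,\hat l'(x)(X_i-x)+O(h^2g^{s-2}).$$
Moreover,
$$\begin{aligned}F(\hat a_i|X_i)-F(a_i|X_i)&=\{f(0|x)+O(h)\}(\hat a_i-a_i)\\&=-f(0|x)(\hat l-l)'(x)(X_i-x)+O(h^2g^{s-2}).\end{aligned}$$
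Adding the two expansions,
$$\pi_i^*-\pi_i^\#=c_n(x)(X_i-x)+O(h^2g^{s-2}),\qquad|c_n(x)|\le Cg^{s-1}.$$
Thus $\omega\le Chg^{s-1}$ and, by (7), $\bar\omega\le Ch^2g^{s-2}$. By (8), $\Delta_n\le Cr_n$ with conditional probability at least $1-n^{-2}$.

*(ii)* The second derivative of $x'\mapsto F\{l(x)-l(x')|x'\}$ at $x'=x$ is
$$\Gamma(x)=F_{tt}(0|x)l'(x)^2-2F_{tx}(0|x)l'(x)-F_t(0|x)l''(x).$$
Define $\hat\Gamma$ from $(\hat l,\hat F)$ in the same way, and put $b=d_Kh^2(\hat\Gamma-\Gamma)/2$ on $J^g$. Since $s\ge4$, (3) gives $\|b\|_0\le Ch^2g^{s-2}$ and $\|b\|_2\le Ch^2$ on $J^g$. Set $b=0$ elsewhere.

Expand $\pi_i^*(x,0)$ and $\pi_i^\#(x,0)$ to third order in $X_i-x$, with remainders $O(h^4)$. By (7),
$$m^*(x,0)-m^\#(x,0)=b(x)+O(h^2g^{s-1}+h^4),\qquad\sum_iw_i(x)b(X_i)=b(x)+O(h^4).$$
Also $|\partial_t(\pi_i^*-\pi_i^\#)|\le Cg^{s-1}$ by (3). So for $|t|\le2t_n$,
$$\Big|m^*(x,t)-m^\#(x,t)-\sum_iw_i(x)b(X_i)\Big|\le C(g^{s-1}t_n+h^4)=o(g^{3s/2}).\tag{12}$$
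The last step uses $g^{s/2+1}\ge n^{-1/3}$, which holds for $s\ge4$.

Put $U_i^b=S_{-b(X_i)}(U_i)$ and use these variables in (5). By (10), this gives a regular system with centring $l$ and thresholds $\pi_i^\#+b(X_i)$. Compare it with the bootstrap system. We still have $\omega\le Chg^{s-1}$, and now $\bar\omega=o(g^{3s/2})$ by (12). By (8), the two error processes differ by at most $Cg^{3s/2}$, except with conditional probability $n^{-2}$.

By Pinsker's inequality, the conditional law of $(U_i^b)_{i\le n}$ is within total variation distance
$$Cn^{1/2}h^2g^{s-2}\le Cn^{1/10}(\log n/n)^{2/9}\le Cn^{-1/9}$$
of the uniform law on $[0,1]^n$. Let $(U_i')$ be conditionally uniform and maximally coupled with $(U_i^b)$. Off $\mathcal G$ take $U_i'=U_i$. The conditional law of $(U_i')$ does not depend on the data, so these variables have all the required properties. $\square$

**Proof of Corollary 2.1.** Let $v(x)=f(0|x)\hat f_X(x)^{1/2}$, and put
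$$T=\sup_Jv|l_h-l|,\qquad\hat T=\sup_J\hat v|l_h-l|.$$
Let $G$ be the distribution function of $T$ given the design. It is also that of $T^\#$ given the data.

On $\mathcal G$ we have $|\hat v-v|\le Cg^{s-1}$, so $|\hat T-T|\le Cg^{s-1}t_n\le Cr_n$. Likewise, by the preceding proof, $|T^*-T^\#|\le Cr_n$ except with conditional probability $n^{-2}$. Lemma 4.3 now gives, on $\mathcal G$,
$$\sup_t|\mathsf P(T^*\le t\mid\text{data})-G(t)|\le C\rho_n,\qquad|G(\hat T)-G(T)|\le C\rho_n.$$

The same lemma shows that the jumps of $G$ are at most $1/n$. Hence $|G(d_\alpha^*)-(1-\alpha)|\le C\rho_n$ on $\mathcal G$. For large enough $C'$, on $\mathcal G$ we therefore have $\hat T<d_\alpha^*$ if $G(T)<1-\alpha-C'\rho_n$, and $\hat T>d_\alpha^*$ if $G(T)>1-\alpha+C'\rho_n$. Given the design, the distribution function of $G(T)$ is within $1/n$ of the uniform one. The result follows. $\square$

**Proof of Theorem 2.2.** Let $F_0$ be the error distribution function under $P_0$, and $f_0=F_0'(0)$. Let $\varphi$ be a $C^\infty$ function supported in $(-1,1)$, specified below. Choose $k_n\asymp1/g$ points $x_j$ such that the intervals $[x_j-g,x_j+g]$ are disjoint and contained in $J$. Let $P_j$ be $P_0$ with its curve replaced by
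$$l_j(x)=\gamma g^s\varphi\{(x-x_j)/g\}.$$
For a small fixed $\gamma>0$, all $P_j$ lie in $\mathcal P_s$.

Given a good design, the likelihood ratios of the $P_j$ to $P_0$ are independent under $P_0$. Their second moments are $\exp\{\sum_il_j(X_i)^2\}\le n^{C\gamma^2}$. For small $\gamma$, the variance of their average is thus at most $n^{C\gamma^2}/k_n\to0$. Consequently, unconditionally and uniformly over statistics $\psi\in[0,1]$,
$$k_n^{-1}\sum_j\mathsf E_j\psi-\mathsf E_0\psi\to0.\tag{13}$$

*Part (i) for $s<16/3$.* Take $\varphi(u)=u^2$ for $|u|\le1/2$. Generate error processes $e_0,e_j$ under $P_0,P_j$ from common uniforms. Then $\omega\le Chg^{s-1}$, and
$$m_0(x_j,t)=F_0(t),\qquad m_j(x_j,t)=F_0\{t-\gamma g^{s-2}M_2(x_j)\}+O(h^4).$$
By (9), with probability at least $1-n^{-2}$,
$$e_j(x_j)-e_0(x_j)=\gamma g^{s-2}M_2(x_j)+O(g^{3s/2})=\{\gamma d_K+o(1)\}h^2g^{s-2}.$$
Let $\mu_{kj}$ be the mean under $P_k$, given the design, of $e^\#(x_j)$ truncated to $[-1/2,1/2]$. For good designs we obtain $\mu_{jj}-\mu_{0j}\ge2\epsilon$, where $\epsilon=\gamma d_Kh^2g^{s-2}/4\asymp r_n$.

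Let $\hat\mu_j$ be the mean, given the data, of $e^*(x_j)$ truncated in the same way. Every coupling satisfies
$$\mathsf E_k\{\min(1,\Delta_n)\mid\text{data}\}\ge\max_j|\hat\mu_j-\mu_{kj}|.$$
Take $\psi=\mathbf 1(\max_j|\hat\mu_j-\mu_{0j}|>\epsilon)$. The risk is at least $\epsilon\mathsf E_0\psi$ under $P_0$, and at least $\epsilon(1-\mathsf E_j\psi-1/n)$ under $P_j$. By (13), the largest risk is at least $\{1/2-o(1)\}\epsilon$.

For $s\ge16/3$ we have $r_n\asymp g^{3s/2}$, so part (i) follows from part (ii).

*Part (ii).* Take $\varphi(u)=u$ for $|u|\le1/2$. We restrict $e^*$ and $e^\#$ to the finite grid $J\cap n^{-2}\mathbb Z$, which can only decrease $\Delta_n$. For a set $\mathcal A$ of functions on the grid, let $\mathcal A^\epsilon$ be its closed $\epsilon$-neighbourhood in the maximum norm.

*Step 1: reduction.* We will find $\epsilon\asymp g^{3s/2}$ and closed sets $\mathcal A_j$ such that, uniformly in $j$ and over good designs,
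$$\mathsf P_0(e^\#\in\mathcal A_j^{2\epsilon}\mid\text{design})\to0,\qquad\mathsf P_j(e^\#\in\mathcal A_j\mid\text{design})\to1.\tag{14}$$
To see that this suffices, put $\psi=\max_j\mathsf P(e^*\in\mathcal A_j^\epsilon\mid\text{data})$. The second limit gives $\mathsf P_j(\Delta_n\le\epsilon)\le\mathsf E_j\psi+o(1)$. The first, applied conditionally on the data at the maximising index, gives $\mathsf P_0(\Delta_n\le\epsilon)\le1-\mathsf E_0\psi+o(1)$. By (13), one of these probabilities is at most $1/2+o(1)$.

*Step 2: a single window.* For each $j$ choose a maximal set of grid points in $[x_j-g/4,x_j+g/4]$ spaced at least $4h$ apart. Their number is of order $g/h\ge cn^{4/45}$. Each such point $x_0$ defines a *window* $x=x_0+hu$, $|u|\le1$. Given the design, the error processes in different windows are independent.

Fix a window and work in the coordinate $u$, with $z_i=(X_i-x_0)/h$. Let $e_0(u)$ be the error process under $P_0$, and put
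$$A(u,\theta)=N^{-1}\sum_iK(u-z_i)\{\mathbf 1(\varepsilon_i\le\theta)-F_0(\theta)\},\qquad B(u,\theta)=A(u,\theta)-A(u,0).$$
By Lemma 4.1, there are a constant $C_0$ and an event $\mathcal R$ of probability at least $1-n^{-2}$ on which the errors have no ties and, for all arguments in $[-1,1]$,
$$|A(u,\theta)-A(u,\theta')|\le C_0\{(|\theta-\theta'|\zeta)^{1/2}+\zeta\},\tag{15}$$
$$|B(u,\theta)-B(u',\theta)|\le C_0\{|u-u'|(|\theta|\zeta)^{1/2}+\zeta\},\tag{16}$$
$$|\partial_uA(u,0)-\partial_uA(u',0)|\le C_0\{|u-u'|\zeta^{1/2}+\zeta\}.\tag{17}$$

Fix $c_1=(f_0\int K^2/5)^{1/2}$ and $a=\min\{1/2,c_1/(16C_0)\}$, and define
$$\tau=\gamma hg^{s-1},\quad\delta=\frac{a\tau}4,\quad\sigma=(\delta\zeta)^{1/2},\quad\bar d=\frac{2f_0\delta N^{1/2}}{(\log n)^{1/3}},\quad\epsilon=\frac{c_1\sigma}{64f_0}.$$
Then $\epsilon\asymp g^{3s/2}$. Since $s\ge4$, we have $cn^{-7/10}\le\tau\le Cn^{-8/15}(\log n)^{1/3}$. It follows that
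$$\zeta+\tau^2+h\tau+\bar d^2\zeta^{1/2}=o(\sigma),\qquad\sigma=o(\delta/\log n),\qquad\bar d+N^{1/2}\tau=O(n^{-1/8}).\tag{18}$$
The tightest of these is $\bar d^2\zeta^{1/2}/\sigma\le CN\tau^{3/2}(\log n)^{-2/3}\le C(\log n)^{-1/6}$.

By (6) and (18), for $|\theta|\le\tau$,
$$N^{-1}\sum_iK(u-z_i)\{\mathbf 1(\varepsilon_i\le\theta)-p\}=f_0\theta+A(u,\theta)+o(\sigma).\tag{19}$$
Define the second differences
$$\nabla_de(u)=e(u+d)-2e(u)+e(u-d),$$
$$D(u,\theta)=B(u,\theta+\delta)-2B(u,\theta)+B(u,\theta-\delta).$$
On $\mathcal R$, for $|u|\le a$, $0<d\le\bar d$ and $|\theta|\le2\delta$, we claim that
$$e_0(u+md)=\theta+m\delta+o(\delta)\ \ (m=0,\pm1)\quad\Longrightarrow\quad f_0\nabla_de_0(u)=-D(u,\theta)+o(\sigma).\tag{20}$$
Indeed, the left side of (19) is $O(1/N)$ when evaluated at the smoother. So (15) and (16) give
$$f_0e_0(u+md)=-A(u+md,0)-B(u,\theta+m\delta)+o(\sigma).$$
The second difference of $A(\cdot,0)$ is $o(\sigma)$ by (17) and (18). This proves (20).

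Say that $e$ has a *mismatch* in the window if there are grid points $u_k,u_k\pm d_k$, $k=1,2$, with $|u_k|\le a$ and $0<d_k\le\bar d$, such that
$$|e(u_k+md_k)-m\delta|\le\delta/\log n\qquad(k=1,2;\ m=0,\pm1)$$
and
$$f_0|\nabla_{d_1}e(u_1)-\nabla_{d_2}e(u_2)|\ge\tfrac34c_1\sigma.$$
Let $\mathcal A_j$ be the set of functions with a mismatch in at least one of the windows around $x_j$.

*Step 3: a flat curve gives no mismatch.* Suppose $e_0$ is within $2\epsilon$ of a function with a mismatch in the window. Then $e_0(u_k+md_k)=m\delta+o(\delta)$, and
$$f_0|\nabla_{d_1}e_0(u_1)-\nabla_{d_2}e_0(u_2)|\ge\tfrac34c_1\sigma-16f_0\epsilon=\tfrac12c_1\sigma.$$
On $\mathcal R$, however, (20) and (16) bound the left side by
$$|D(u_1,0)-D(u_2,0)|+o(\sigma)\le4aC_0\sigma+o(\sigma)\le\tfrac14c_1\sigma+o(\sigma).$$
So $\mathcal R$ must fail. A union bound over the windows gives the first limit in (14).

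*Step 4: a tilted process has a mismatch with probability at least $n^{-1/20-o(1)}$.* Put $v_1=-a/2$, $v_2=a/2$ and $\theta_k=\tau v_k$, so that $\theta_1=-2\delta$ and $\theta_2=2\delta$. Consider
$$V=N^{1/2}\Big(A(v_1,0),\,A(v_2,0),\,\partial_uA(v_1,0),\,\partial_uA(v_2,0),\,\frac{D(v_1,\theta_1)-D(v_2,\theta_2)}{\delta^{1/2}}\Big)^\top.$$
It is a sum of independent centred vectors $\xi_i$ with $|\xi_i|\le C(N\delta)^{-1/2}\le Cn^{-1/20}$.

The term $D(v_k,\theta_k)$ is a centred weighted sum of the variables
$$\mathbf 1(\theta_k<\varepsilon_i\le\theta_k+\delta)-\mathbf 1(\theta_k-\delta<\varepsilon_i\le\theta_k).$$
These have variance $\{2f_0+o(1)\}\delta$, and covariance $O(\delta)$ with $\mathbf 1(\varepsilon_i\le0)$. Their supports for $k=1$ and $k=2$ are disjoint, so their mutual covariance is $O(\delta^2)$. By (6),
$$\Sigma:=\operatorname{Var}V\to\operatorname{diag}\Big\{p(1-p)\Sigma_0,\ 4f_0\int K^2\Big\},$$
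where $\Sigma_0$ is the Gram matrix of the four functions $K(v_k-\cdot)$ and $K'(v_k-\cdot)$.

The matrix $\Sigma_0$ is nonsingular. Indeed, the Fourier transform of $K$ is nonzero near the origin, so a linear relation among these functions would give $\sum_k(\alpha_k+\mathrm i\alpha_k'y)\exp(\mathrm iv_ky)=0$ for small $y$. This forces all coefficients to vanish.

Let
$$\mu=\big(0,\,0,\,-(\log n)^{1/3},\,-(\log n)^{1/3},\,c_1(\log n)^{1/2}\big)^\top.$$
By the choice of $c_1$, $\mu^\top\Sigma^{-1}\mu=\{1/20+o(1)\}\log n$. Define a probability measure $Q$ by the density $\prod_i(1+\mu^\top\Sigma^{-1}\xi_i)$ with respect to $\mathsf P_0$; its factors lie in $[0,2]$. Under $Q$ the $\xi_i$ are independent, $\mathsf E_QV=\mu$ and $\mathsf E_Q|V-\mu|^2\le2\operatorname{tr}\Sigma$.

Hence the event $\mathcal E=\{|V-\mu|^2\le4\operatorname{tr}\Sigma\}$ has $Q(\mathcal E)\ge1/2$. The density has second moment at most $\exp(\mu^\top\Sigma^{-1}\mu)$. The Cauchy–Schwarz inequality gives
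$$\mathsf P_0(\mathcal E\cap\mathcal R)\ge\tfrac14\exp(-\mu^\top\Sigma^{-1}\mu)-n^{-2}=n^{-1/20+o(1)}.\tag{21}$$

We show that $e(u):=e_0(u)-\tau u$ has a mismatch on $\mathcal E\cap\mathcal R$. Put $\bar e(u)=-A(u,0)/f_0-\tau u$. By (17) and (18), $N^{1/2}\bar e(v_k)=O(1)$ and
$$f_0N^{1/2}\bar e'(u)=\{1+o(1)\}(\log n)^{1/3}\qquad\text{for }|u-v_k|\le2(\log n)^{-1/4}.$$
So $\bar e$ has a zero $u_k$ within $(\log n)^{-1/4}$ of $v_k$. Put $d_k=\delta/\bar e'(u_k)=\{1/2+o(1)\}\bar d$. Round $u_k$ and $d_k$ to the grid, whose mesh in the coordinate $u$ is $O(n^{-9/5})=o(\sigma)$. Then (17) and (18) give
$$\bar e(u_k+md_k)=m\delta+o(\sigma).$$

At these six points $-A(u,0)/f_0=\theta_k+m\delta+o(\delta)$, which is at most $\tau/2$ in absolute value. By (15), the monotone function of $\theta$ in (19) equals $f_0\theta+A(u,0)+O(\sigma)$ on $[-\tau,\tau]$. Therefore $e_0(u)=-A(u,0)/f_0+O(\sigma)$ at these points. It follows that
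$$e(u_k+md_k)=m\delta+O(\sigma),\qquad e_0(u_k+md_k)=\theta_k+m\delta+o(\delta).$$
By (18), the first relation gives the first condition for a mismatch. The second relation allows us to apply (20). Using also (16) and $u_k-v_k\to0$,
$$f_0\{\nabla_{d_1}e(u_1)-\nabla_{d_2}e(u_2)\}=-D(v_1,\theta_1)+D(v_2,\theta_2)+o(\sigma)=-c_1\sigma+o(\sigma),$$
where the last equality holds on $\mathcal E$. This gives the second condition.

*Step 5: the alternatives.* Under $P_j$ the curve is linear, with slope $\tau/h$, over all observations that enter the window. The smoother is equivariant under adding a constant. So $e^\#(u)$ is the smoother of $\varepsilon_i+\tau z_i$, minus $\tau u$.

The Gaussian vectors $(\varepsilon_i+\tau z_i)_{|z_i|<2}$ and $(\varepsilon_i)_{|z_i|<2}$ have total variation distance at most $CN^{1/2}\tau=O(n^{-1/8})$. By (21), each window contains a mismatch under $P_j$ with probability at least $n^{-1/20-o(1)}$. There are at least $cn^{4/45}$ independent windows, and $4/45>1/20$. This proves the second limit in (14). $\square$

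**Proof of Proposition 3.1.** Let $Y_i^\circ=Y_i-Z_i^\top\beta$. On the event $|\hat\beta-\beta|\le b_n$, the responses used differ from the $Y_i^\circ$ by at most $Mb_n$. Hence the two smoothers differ by at most $Mb_n$, and the two versions of $\tilde H(y|x)$ differ by at most
$$\sum_i|W_i(x)|\mathbf 1(|Y_i^\circ-y|\le Mg^s).$$
By (A2) and Lemma 4.1, this is $O(g^s)$ uniformly in the range of (11), except with probability $n^{-2}$. The proof of (3) used only (11) and $|l_h-l|\le g/2$, so (3) continues to hold.

Let $T$ be the statistic in the proof of Corollary 2.1, computed from the pairs $(X_i,Y_i^\circ)$. Outside an event of probability $\gamma_n+C/n$, the statistic
$$\hat T=\sup_{|z|\le M,\,x\in J}\hat v(x)|z^\top(\hat\beta-\beta)+l_h(x)-l(x)|$$
satisfies $|\hat T-T|\le C(r_n+b_n)$. That proof now applies with $r_n+b_n$ in place of $r_n$. $\square$
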